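# Sharp Sample Complexity of Ill-Conditioned Stochastic Nested Problems: Hidden Smoothness Is the Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic bilevel, min-max and compositional problems can be solved with $O(\epsilon^{-2})$ samples, but the known bounds carry a power of the lower-level condition number $\kappa$. When the lower level fits a linear or kernel model, $\kappa$ can be enormous or infinite. This paper determines the sample complexity in that regime. We assume that the problem is well conditioned in the lower-level *predictions*, and we allow the map from parameters to predictions to be arbitrarily ill conditioned. Let $\nu\in[0,1]$ be the Hölder exponent of the second derivatives that determine the Jacobian of the lower-level solution. We prove that the optimal sample complexity is $\widetilde\Theta(\epsilon^{-(3+3\nu)/(1+2\nu)})$, with no dependence on $\kappa$ or on the dimensions. The single-level rate is therefore attainable exactly when $\nu=1$, which is the *hidden smoothness* identified by Chen, Sun and Yin (2021). In that case, a lower-level approximation error $\epsilon_{\rm app}$ costs only $\epsilon_{\rm app}^3$ in squared gradient norm, and this is also optimal. Finally, we prove $\kappa$-free rates for plain alternating SGD, which approach the rate of SGD on smooth problems.

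## 1 Introduction

In many learning problems the objective depends on a second model that must itself be fitted, such as a discriminator, a value function, or a predictor trained with given hyperparameters. These problems have the nested form

$$
\min_{x\in\mathbb R^d}\ F(x):=f(x,u^*(x))\quad\textsf{(upper)}\qquad\text{s.t.}\quad u^*(x)=\arg\min_{u\in\mathcal H_0}g(x,u)\quad\textsf{(lower)}. \tag{1}
$$

Here $f$ and $g$ are expectations and $\mathcal H_0$ is a Hilbert space of predictions. Taking $g=-f$ gives a min-max problem, and taking $g=\frac12\|u-h(x)\|^2$ gives a compositional problem. We call $x$ *$\epsilon$-stationary* if $\|\nabla F(x)\|^2\le\epsilon$, and we convert all cited rates to this convention.

Chen, Sun and Yin (2021) proved that alternating SGD, which they named ALSET, solves all three problems with $O(\epsilon^{-2})$ samples. Their main tool was hidden smoothness: the lower-level solution has a Lipschitz Jacobian. Two issues remain.

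The first is the constant, which is $\kappa^3$ for min-max problems and $\kappa^9$ for bilevel problems. An algorithm does not update the prediction $u$ directly. It updates a parameter $y\in\mathbb R^{d'}$, and

$$
u=Sy,\qquad\text{for example}\quad (Sy)(s)=\langle\varphi(s),y\rangle\ \text{ for a feature map }\varphi. \tag{2}
$$

The squared loss is perfectly conditioned in $u$, yet its $\kappa$ is the condition number of the feature covariance $S^\top S$. Adding one nearly redundant feature makes the guarantee vacuous.

The second is the role of hidden smoothness. At fixed $\kappa$, the same order of complexity was later obtained without it (Yang et al., 2022; Huang et al., 2024). It has thus been unclear whether this property affects the difficulty of the problem or only shortens a proof.

Our **main goal** is to settle both issues by finding the sample complexity of (1) uniformly over all maps $S$ with $\|S\|\le1$.

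### 1.1 Main results

Suppose that the lower-level solutions can be approximated within $\epsilon_{\rm app}$ by parameters of norm at most $D$. Let $\nu\in[0,1]$ be the order of hidden smoothness (Assumption 1), and put

$$
q:=\frac{1+\nu}{1+2\nu}\in\Big[\frac23,1\Big].
$$

**C1)** We give an alternating method that finds an $\epsilon$-stationary point with $\widetilde O(D^2\epsilon^{-3q})$ samples whenever $\epsilon_{\rm app}^2\lesssim\epsilon^q$. For $\nu=1$, this is the rate $\widetilde O(\epsilon^{-2})$ of single-level SGD, for every $S$ and every $\epsilon\gtrsim\epsilon_{\rm app}^3$.

**C2)** We prove a matching lower bound for all randomized algorithms, and we show that the condition on $\epsilon_{\rm app}$ is necessary. In particular, the single-level rate is impossible for every $\nu<1$.

**C3)** We show that single-loop, single-sample ALSET also has a $\kappa$-free rate if its lower-level stepsize is of the order of the square root of its upper-level stepsize. It needs $O(\epsilon^{-7/3})$ samples for $\nu=1$, and the exponent tends to $2$ for smoother solution maps.

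| Method | Problems | Samples |
|---|---|---|
| ALSET (Chen et al., 2021) | min-max; bilevel | $O(\kappa^3\epsilon^{-2})$; $O(\kappa^9\epsilon^{-2})$ |
| SAPD+ (Zhang et al., 2022) | min-max | $O(\kappa\epsilon^{-2})$, or $O(\epsilon^{-3})$ without $\kappa$ |
| ALSET, Theorem 3 | all three | $O(\epsilon^{-7/3})$ |
| Algorithm 1, Theorem 1 | all three | $\widetilde O(\epsilon^{-2})$ |

*Table 1: Dependence on $\kappa$ and $\epsilon$ when $\nu=1$ and $\epsilon_{\rm app}=0$. SAPD+ measures stationarity through the Moreau envelope.*

### 1.2 Other related works

The closest work falls into three groups.

**Stochastic bilevel optimization.** Finite-sample analyses include Ghadimi and Wang (2018), Hong et al. (2020), and Dagréou et al. (2022), whose adjoint variable we use. Chen, Ji and Zhang (2026) prove an $\Omega(\kappa^4\epsilon^{-2})$ lower bound with stochastic Hessian-vector products. Some structure is therefore needed to remove $\kappa$.

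**Stochastic min-max optimization.** The rate $\kappa\epsilon^{-2}$ of Zhang et al. (2022) is tight under strong concavity (Zhou, 2026; Zhang, Wu and Yang, 2026). With concavity alone, the best rate we know under bounded variance is $\epsilon^{-3}$ (Rafique et al., 2018; Zhang et al., 2022). Our lower bound builds on the chains of Carmon et al. (2020), on the random concealment and smooth progress indicators of Arjevani et al. (2023), and on routing links through dual variables (Li et al., 2021; Zhou, 2026). Our instance must additionally have bounded dual solutions and prescribed Hölder smoothness.

**Nested problems in function space.** Petrulionyte et al. (2024) proposed assuming strong convexity in the prediction function, and El Khoury et al. (2025) study a regularized kernel version. El Khoury et al. (2026) construct orthogonal hypergradient estimators for quadratic lower levels, following double machine learning (Chernozhukov et al., 2018). The correction in our Lemma 1 is of that orthogonal type, but our algorithms never estimate it. We also use recursive regularization (Allen-Zhu, 2018) and the observation that averaged SGD makes gradients small faster than function values suggest (Bach, 2014).

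**Organization.** Section 2 states the optimal complexity and outlines its proof. Section 3 specializes it to the three problem classes, and Section 4 treats plain ALSET. The appendices contain the proofs.

## 2 Optimal Sample Complexity without the Condition Number

### 2.1 Preliminaries

Norms of linear maps are operator norms. We treat the three classes together by writing

$$
F(x)=\mathcal L(x,u^*(x)),\qquad \nabla_u\mathcal L(x,u^*(x))=0. \tag{3}
$$

For min-max problems, $\mathcal L=f$ and $u\in\mathcal H_0$. For bilevel and compositional problems, $\mathcal L$ is a Lagrangian and $u\in\mathcal H_0^2$ includes the multiplier; see Section 3.

The parameter $z$ accordingly has one or two blocks in $\mathbb R^{d'}$. An unknown linear map $S:\mathbb R^{d'}\to\mathcal H_0$ with $\|S\|\le1$ acts on each block. A known invertible $1\times1$ or $2\times2$ matrix $P$ acts across the blocks, so it commutes with $S$. Define

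$$
L(x,z):=\mathcal L(x,Sz),\qquad \mathcal G:=P\nabla_u\mathcal L,\qquad G(x,z):=P\nabla_zL(x,z)=S^\top\mathcal G(x,Sz).
$$

Let $\mathcal Z:=\{z:\|z\|\le5D\}$. Let $\mathcal U$ be an open convex set containing $S\mathcal Z$ and every $u^*(x)$.

**Assumption 1 (Smoothness).** On $\mathbb R^d\times\mathcal U$, the function $\mathcal L$ is $C^2$ with $\|\nabla^2\mathcal L\|\le\ell$. The Jacobian $\mathcal A:=[\nabla^2_{ux}\mathcal L,\nabla^2_{uu}\mathcal L]$ of $\nabla_u\mathcal L$ satisfies $\|\mathcal A(p)-\mathcal A(p')\|\le\ell\|p-p'\|^\nu$.

**Assumption 2 (Curvature in the predictions).** The map $\mathcal G(x,\cdot)$ is $\mu$-strongly monotone on $\mathcal U$, and $\|P\|,\|P^{-1}\|\le\ell$.

**Assumption 3 (Stochastic derivatives).** At any $(x,z)\in\mathbb R^d\times\mathcal Z$, one fresh sample gives an unbiased estimate $\nabla L(x,z;\xi)$ of $\nabla L(x,z)$ with variance at most $\sigma^2$.

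**Assumption 4 (Approximation).** For each $x$ there is $\tilde z(x)$ with $\|\tilde z(x)\|\le D$ and $\|S\tilde z(x)-u^*(x)\|\le\epsilon_{\rm app}$.

We start at $x^0=0$ and assume $F(0)-\inf F\le\Delta$. We take $\ell,D,\sigma,\Delta\ge1$ and $\mu,\epsilon_{\rm app}\le1$. Unless stated otherwise, $c$ and $C$ are positive constants depending only on $\ell$ and $\mu$.

The ratio $\ell/\mu$ describes the loss and does not involve the spectrum of the features. The map $S$ may be singular, and $\tilde z$ need not be continuous.

**Proposition 1.** *Under Assumptions 1–2, $u^*$ is $(\ell^2/\mu)$-Lipschitz and $\nabla u^*$ is $\nu$-Hölder with constant $C$. Moreover, $\nabla F(x)=\nabla_x\mathcal L(x,u^*(x))$, and $\nabla F$ is Lipschitz with constant $L_F:=\ell(1+\ell^2/\mu)$.*

Thus $\nu=1$ gives hidden smoothness of the predictions. For $\mathcal L=f_0(x)+\langle h(x),u\rangle-\frac12\|u\|^2$, the Hölder condition in Assumption 1 says precisely that $\nabla u^*$ is $\nu$-Hölder.

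### 2.2 Main results: Matching upper and lower bounds

For a weight $\lambda>0$ and an anchor $a$, let $z_\lambda(x,a)\in\mathcal Z$ solve the regularized lower-level equation

$$
G(x,z)+\lambda(z-a)=0. \tag{4}
$$

Our method keeps logarithmically many copies of the lower-level variable, with geometrically increasing weights. Each copy sets the anchor of the next. Weakly regularized copies are expensive to compute, so they are refreshed rarely.

Let $C_1$ be the constant in Lemma 2 below, and define

$$
\eta:=\sqrt\epsilon,\qquad c_1:=\frac1{16C_1+8\ell},\qquad \theta(\lambda):=\min\{1,\lambda D^2\}^{\nu/(2+2\nu)}.
$$

Set $\lambda_j:=2^{j-J}$ and $\theta_j:=\theta(\lambda_j)$ for $0\le j\le J$. Here $J$ is the least nonnegative integer for which $\theta_0\sqrt{\lambda_0}D\le c_1\eta$. Set

$$
\gamma:=\frac{c_1\eta}{2J+2},\qquad r_j:=\frac{\gamma}{\theta_j\sqrt{\lambda_j}},\qquad \alpha:=\frac{\eta}{4L_F},\qquad K:=\Big\lceil\frac{11L_F\Delta}{\epsilon}\Big\rceil .
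$$

The refresh period $m_j$ is the largest power of two not exceeding $\max\{1,\gamma/(C_1\alpha\theta_j^2)\}$.

> **Algorithm 1: Cascaded alternating SGD**
>
> Initialize $x^0=0$ and $a_0=0$. For $k=0,\dots,K-1$:
>
> 1. For $j=0,\dots,J$, if $m_j$ divides $k$: run SGD to get an estimate $\hat z_j$ of $z_{\lambda_j}(x^k,a_j)$ with accuracy $r_j$, and set $a_{j+1}=(a_j+\hat z_j)/2$.
> 2. Form an estimate $h^k$ of $\nabla_xL(x^k,\hat z_J)$ with accuracy $\eta/8$.
> 3. If $\|h^k\|\le3\eta/4$, return $x^k$. Otherwise set $x^{k+1}=x^k-\alpha h^k/\|h^k\|$.

Lemma 4 in Appendix A specifies the two estimation routines.

**Theorem 1 (Upper bound).** *Suppose Assumptions 1–4 hold, $\epsilon,\delta\in(0,1)$, and $\epsilon_{\rm app}^2\le c\,\epsilon^q$. With probability at least $1-\delta$, Algorithm 1 returns an $\epsilon$-stationary point of $F$. It uses*

$$
\widetilde O\big(\Delta\sigma^2D^2\epsilon^{-3q}\big)
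$$

*samples, where $\widetilde O$ hides a polynomial in $\ell$, $1/\mu$ and $\log(2D\Delta/(\epsilon\delta))$.*

**Theorem 2 (Lower bound).** *There is an absolute constant $c>0$ with the following property. Let $\nu\in[0,1]$, $\ell=2$, $\mu=1/2$ and $\epsilon\le c$. Consider any randomized algorithm that makes at most $N$ queries, at arbitrary points $(x,z)$, and outputs $\hat x$. Suppose that either*

*(i) $\epsilon_{\rm app}=0$ and $N\le c\,\Delta\sigma^2D^2\epsilon^{-3q}$, or*

*(ii) $\epsilon_{\rm app}^2\ge\epsilon^q/c$ and $N$ is any finite number.*

*Then some min-max problem satisfying Assumptions 1–4 has $\mathbb P(\|\nabla F(\hat x)\|^2\ge4\epsilon)\ge1/2$.*

**Discussion of Theorems 1 and 2.** The bounds match in $\epsilon$, $\Delta$, $\sigma$ and $D$, up to logarithms. At $\nu=0$ the complexity is $\epsilon^{-3}$, so curvature in the predictions alone gives no gain over mere concavity. At $\nu=1$ it is $D^2\epsilon^{-2}$. The condition number is then replaced by the squared norm needed to approximate $u^*$ to accuracy of order $\epsilon^{1/3}$. The usual Lipschitz bound on the gradient bias would require the finer accuracy $\epsilon^{1/2}$.

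### 2.3 Proof sketch

Assumptions 1–4 are in force in this subsection. To first order, the bias of the upper-level gradient is the lower-level gradient paired with $\nabla u^*$. This Jacobian need not have a representation of small norm. However, hidden smoothness makes it close to a difference quotient of solutions, and Assumption 4 provides a representation of that quotient.

**Lemma 1 (Cancellation of the bias).** *Let $e\in\mathbb R^d$ be a unit vector, and let $\tau\in(0,1]$ satisfy $\epsilon_{\rm app}\le\tau^{1+\nu}$. Put $w:=(\tilde z(x+\tau e)-\tilde z(x))/\tau$. Then $\|w\|\le2D/\tau$ and $\|Sw\|\le C$. For $u\in\mathcal U$ and $\rho:=\|u-u^*(x)\|$,*

$$
\|\mathcal A(x,u)(e,Sw)\|\le C(\tau+\rho)^\nu. \tag{5}
$$

*If $u=Sz$, then also*

$$
\big|\langle e,\nabla_xL(x,z)-\nabla F(x)\rangle+\langle w,\nabla_zL(x,z)\rangle\big|\le C(\tau+\rho)^\nu\rho. \tag{6}
$$

Choosing $\tau^{1+\nu}=\sqrt\lambda D$ improves three standard estimates for (4), each by the factor $\theta(\lambda)$.

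**Lemma 2 (Stability of regularized solutions).** *Let $0<\lambda\le1$, $\ell^4\epsilon_{\rm app}^2\le\mu\lambda D^2$ and $\theta=\theta(\lambda)$. For $\|a\|\le3D$, equation (4) has a unique solution in $\mathcal Z$. Put $h_\lambda(x,a):=\nabla_xL(x,z_\lambda(x,a))$. There is a constant $C_1=C_1(\ell,\mu)$ such that:*

*(a) $z_\lambda$ is $1$-Lipschitz in $a$ and $(C_1\theta/\sqrt\lambda)$-Lipschitz in $x$;*

*(b) $h_\lambda$ is $(C_1\theta\sqrt\lambda)$-Lipschitz in $a$;*

*(c) $\|z_\lambda(x,0)\|\le2D$ and $\|h_\lambda(x,0)-\nabla F(x)\|\le C_1\theta\sqrt\lambda D$.*

If all copies were exact and current, they would all equal $z_{\lambda_0}(x^k,0)$. Part (a) controls how stale a copy becomes, and part (b) controls the effect of its error on the gradient.

**Lemma 3 (Error of the cascade).** *Under the conditions of Theorem 1, suppose that every call in step 1 with $\|a_j\|\le3D$, and every call in step 2, meets its accuracy. Then $\|h^k-\nabla F(x^k)\|\le\eta/4$ at every iteration.*

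Copy $j$ is refreshed $\widetilde O(\Delta\theta_j^2/\epsilon)$ times, and each refresh costs $\widetilde O(\sigma^2\theta_j^2/(\lambda_j\epsilon))$ samples. Its total cost is therefore

$$
\widetilde O\Big(\frac{\Delta\sigma^2}{\epsilon^2}\cdot\frac{\theta_j^4}{\lambda_j}\Big),\qquad\text{where}\quad\frac{\theta_j^4}{\lambda_j}=D^2(\lambda_jD^2)^{\frac{\nu-1}{\nu+1}}\ \text{ if }\lambda_jD^2\le1. \tag{7}
$$

The dependence on $\lambda_j$ disappears exactly at $\nu=1$.

For Theorem 2, we build a chain of about $\Delta/V$ links, where $V\asymp\epsilon^q$. Each link is visible only through a lower-level gradient of size $V/D$. Discovering a link therefore takes about $\sigma^2D^2/V^2$ samples.

## 3 Applications to Stochastic Min-Max, Bilevel and Compositional Problems

### 3.1 Stochastic min-max problems

Take $\mathcal L=f$ and $P=-1$. The next statement then follows directly from Theorem 1.

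**Proposition 2.** *Suppose that, on $\mathbb R^d\times\mathcal U$, the function $f$ is strongly concave in $u$ and has a bounded, Lipschitz Hessian. Under Assumptions 3–4, Algorithm 1 needs $\widetilde O(\Delta\sigma^2D^2\epsilon^{-2})$ stochastic gradients for every $\epsilon\ge C\epsilon_{\rm app}^3$.*

As an example, consider the conditional moment problem and its dual form (Dai et al., 2017):

$$
\min_x\ \tfrac12\mathbb E\big[\mathbb E[h(x;\xi)\mid s]^2\big]=\min_x\max_{u\in L^2}\ \mathbb E\big[u(s)h(x;\xi)-\tfrac12u(s)^2\big].
$$

It includes instrumental variable regression and Bellman residual minimization. Let $h$ be $C^2$ in $x$, let $h$ and these derivatives be bounded, and let $\|\varphi(s)\|\le1$ in (2). On the ball of radius $6D$, Assumptions 1–3 hold with $\nu=\mu=1$ and $\ell,\sigma=O(D)$. Under Assumption 4, the rate $\widetilde O(\epsilon^{-2})$ thus needs only one draw of $\xi$ per draw of $s$, whatever the feature covariance.

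### 3.2 Stochastic bilevel and compositional problems

Write $u_1$ for the lower-level variable in (1) and $u_2$ for a multiplier. Put

$$
\mathcal L(x,u):=f(x,u_1)-\langle u_2,\nabla_ug(x,u_1)\rangle,\qquad P:=\begin{pmatrix}0&-\omega\\-1&0\end{pmatrix}.
$$

Then (3) holds with $u_2^*=[\nabla^2_{uu}g]^{-1}\nabla_uf$, and Assumption 4 refers to the pair $(u_1^*,u_2^*)$. A sample of $\nabla L$ consists of stochastic gradients of $f$ and $g$ and one stochastic Hessian-vector product of $g$, all taken in the parameters.

**Proposition 3.** *Suppose Assumptions 3–4 hold. For $\|u_1\|<6D$, let $g$ be $\mu_g$-strongly convex in $u_1$. On the same set, let the derivatives of $f$ of orders 2–3 and of $g$ of orders 2–4 be bounded. Then, for a suitable $\omega$, Assumptions 1–2 hold with $\nu=1$, and Algorithm 1 needs $\widetilde O(\epsilon^{-2})$ samples for $\epsilon\ge C\epsilon_{\rm app}^3$. The constants are polynomial in $D,\sigma,\Delta,1/\mu_g$ and the derivative bounds.*

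The conditions on $f$ and $g$ cover weighted least squares with smooth bounded weights and targets, when the weights are bounded away from zero. For compositional problems, $\mathcal L=f(u_1)-\langle u_2,u_1-h(x)\rangle$. There it suffices that $\nabla h$ and $\nabla^2h$ are bounded and continuous and that $\nabla^2f$ is bounded and Lipschitz.

## 4 Application to Plain Alternating SGD

Lemma 1 also applies to ALSET itself. Starting from $z^0\in\mathcal Z$, consider one projected lower-level step followed by one upper-level step:

$$
z^{k+1}=\Pi_{\mathcal Z}\big(z^k-\beta P\nabla_zL(x^k,z^k;\phi^k)\big),\qquad x^{k+1}=x^k-\alpha\nabla_xL(x^k,z^{k+1};\xi^k). \tag{8}
$$

For min-max problems, this is alternating stochastic gradient descent ascent. For bilevel problems, the multiplier replaces the Neumann series used by Chen et al. (2021).

**Theorem 3 (Plain ALSET).** *Suppose Assumptions 1–4 hold. Run (8) with $\alpha=c/m$ and $\beta=1/\sqrt m$, and let $\mathcal M_K:=\frac1K\sum_{k<K}\mathbb E\|\nabla F(x^k)\|^2$.*

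*(i) With $m=\lfloor\min\{K^{2q/(2q+1)},\epsilon_{\rm app}^{-4}\}\rfloor$, we have $\mathcal M_K=O(K^{-1/(2q+1)}+\epsilon_{\rm app}^{2/q})$. For $\nu=1$, this is $O(K^{-3/7}+\epsilon_{\rm app}^3)$.*

*(ii) Let $\nu=1$ and $\epsilon_{\rm app}=0$, and let $u^*$ be $C^p$ with bounded $p$-th derivative for some $p\ge2$. With $m=\lfloor K^{2p/(4p-1)}\rfloor$, we have $\mathcal M_K=O(K^{-(2p-1)/(4p-1)})$.*

*(iii) Let $\nu=1$ and $\epsilon_{\rm app}=0$, and let $\tilde z$ be $L_y$-Lipschitz. With $m=\lfloor\sqrt K\rfloor$, we have $\mathcal M_K=O((1+L_y^2)K^{-1/2})$.*

*The constants, including $c$, depend only on $\ell,\mu,D,\sigma,\Delta$ and, in (ii), on $p$ and the derivative bound.*

**Scope of the results.** Plain ALSET reaches the optimal approximation floor for every $\nu$, and it has the optimal rate in $\epsilon$ at $\nu=0$. We do not know its exact rate for $\nu>0$; the optimal Algorithm 1 uses inner loops. For bilevel problems, $\nu=1$ requires one more derivative than Chen et al. (2021) assume. Theorem 2 concerns stochastic gradients of $L$ and does not cover oracles that return whole Hessians. Constraints on $x$ and nonlinear lower-level parameterizations remain open.

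## A Proof for the upper bound

### A.1 Proof of Proposition 1

By Assumption 2, $P\nabla^2_{uu}\mathcal L$ is $\mu$-coercive. Hence $\nabla^2_{uu}\mathcal L$ has an inverse of norm at most $\ell/\mu$. The implicit function theorem gives $\nabla u^*=-[\nabla^2_{uu}\mathcal L]^{-1}\nabla^2_{ux}\mathcal L$, which has norm at most $\ell^2/\mu$. Both factors are bounded and $\nu$-Hölder along the Lipschitz map $x\mapsto(x,u^*(x))$, so their product is $\nu$-Hölder. The claims about $\nabla F$ follow from the chain rule and (3). ∎

### A.2 Proof of Lemma 1

The bound on $\|w\|$ follows from Assumption 4. Let $w^*:=(u^*(x+\tau e)-u^*(x))/\tau$. Then $\|w^*\|\le\ell^2/\mu$ and $\|Sw-w^*\|\le2\epsilon_{\rm app}/\tau\le2\tau^\nu$, so $\|Sw\|\le C$.

Let $p_s:=(x,u^*(x))+s\tau(e,w^*)$ for $s\in[0,1]$. Since $\nabla_u\mathcal L$ vanishes at $p_0$ and at $p_1$,

$$
\int_0^1\mathcal A(p_s)(e,w^*)\,ds=0.
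$$

Each $p_s$ is within $C\tau+\rho$ of $(x,u)$. Assumption 1 therefore gives $\|\mathcal A(x,u)(e,w^*)\|\le C(\tau+\rho)^\nu$. Replacing $w^*$ by $Sw$ adds at most $2\ell\tau^\nu$, which proves (5).

By symmetry of the Hessian, the function $u\mapsto\langle(e,Sw),\nabla\mathcal L(x,u)\rangle$ has gradient $\mathcal A(x,u)(e,Sw)$. Its value at $u^*(x)$ is $\langle e,\nabla F(x)\rangle$. Its value at $Sz$ is $\langle e,\nabla_xL\rangle+\langle w,\nabla_zL\rangle$. Integrating (5) along the segment between these two points proves (6). ∎

### A.3 Proof of Lemma 2

**Existence.** The operator in (4) is continuous and strongly monotone, so its variational inequality on $\mathcal Z$ has a unique solution $z$. Test this inequality with $\tilde z=\tilde z(x)$. Since $\|\mathcal G(x,S\tilde z)\|\le\ell^2\epsilon_{\rm app}$, we get

$$
\mu\|S(z-\tilde z)\|^2-\ell^2\epsilon_{\rm app}\|S(z-\tilde z)\|+\lambda\langle z-a,z-\tilde z\rangle\le0.
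$$

Young's inequality and the condition on $\epsilon_{\rm app}$ yield

$$
\frac\mu2\|S(z-\tilde z)\|^2+\lambda\Big\|z-\frac{a+\tilde z}2\Big\|^2\le\lambda\Big\|\frac{a-\tilde z}2\Big\|^2+\lambda D^2.
$$

Consequently,

$$
\|z\|\le\sqrt{\|a\|^2+D^2}+D<5D,\qquad \rho:=\|Sz-u^*(x)\|\le C\sqrt\lambda D. \tag{9}
$$

So $z$ is interior and solves (4). The matrix $A:=\nabla_zG(x,z)$ satisfies $\langle Av,v\rangle\ge\mu\|Sv\|^2$. Thus $A+\lambda I$ is invertible, and $z_\lambda$ is $C^1$ in $(x,a)$.

**Choice of $w$.** Fix a unit vector $e$. If $\lambda D^2\le1$, take $w$ from Lemma 1 with $\tau^{1+\nu}=\sqrt\lambda D$. This is allowed because $\epsilon_{\rm app}\le\sqrt\lambda D$, and it gives $\tau^\nu=\theta$ and $\rho\le C\tau$. If $\lambda D^2>1$, take $w=0$. In both cases, $R:=\mathcal A(x,Sz)(e,Sw)$ and $w$ satisfy

$$
\|R\|\le C\theta,\qquad\sqrt\lambda\|w\|\le2\theta. \tag{10}
$$

**Dependence on $x$.** Let $\dot z$ be the derivative of $z_\lambda$ in the direction $e$, and let $v:=\dot z-w$. Differentiating (4) gives $(A+\lambda I)v=-S^\top PR-\lambda w$. Pairing with $v$ gives

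$$
\mu\|Sv\|^2+\lambda\|v\|^2\le C\theta\big(\|Sv\|+\sqrt\lambda\|v\|\big).
$$

Hence $\sqrt\lambda\|v\|\le C\theta$, and so $\|\dot z\|\le C\theta/\sqrt\lambda$.

**Dependence on $a$.** Now let $v$ be the derivative of $z_\lambda$ with respect to $a$ in a unit direction $b$. Then $(A+\lambda I)v=\lambda b$. Pairing with $v$ gives $\|v\|\le1$ and $\|Sv\|\le\sqrt{\lambda/\mu}$, and it follows that $\|Av\|\le2\lambda$. This completes (a). The corresponding derivative of $\langle e,h_\lambda\rangle$ is

$$
\langle\nabla^2_{ux}\mathcal L\,e,Sv\rangle=\langle R,Sv\rangle-\langle w,P^{-1}Av\rangle.
$$

By (10), its absolute value is at most $C\theta\sqrt\lambda$. This proves (b).

**Bias.** For $a=0$, (9) gives $\|z\|\le2D$, and then (4) gives $\|\nabla_zL(x,z)\|\le2\ell\lambda D$. If $\lambda D^2\le1$, part (c) follows from (6), (9) and (10). Otherwise $\theta=1$, and it follows from $\|h_\lambda-\nabla F\|\le\ell\rho$. ∎

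### A.4 Proof of Lemma 3

Doubling $\lambda$ multiplies $\theta(\lambda)\sqrt\lambda$ by at most $2$. Also $J\ge1$, since $\theta(1)D\ge1>c_1\eta$. The definition of $J$ therefore gives $\lambda_0D^2<1$ and

$$
\frac{c_1\eta}2<\theta_0\sqrt{\lambda_0}D=(\lambda_0D^2)^{1/(2q)}\le c_1\eta. \tag{11}
$$

In particular, $\lambda_0D^2\ge c_1^2\epsilon^q/4$. Lemma 2 thus applies to every $\lambda_j$ if the constant $c$ in Theorem 1 is small enough. Inequality (11) also gives $r_j\le r_0\le D/(J+1)$.

Fix $k$, consider the variables after step 1, and write $z_j:=z_{\lambda_j}(x^k,a_j)$. We show by induction on $j$ that

$$
\max\{\|a_j\|,\|z_j\|\}\le2D+\sum_{i<j}r_i\le3D,\qquad\|\hat z_j-z_j\|\le2r_j. \tag{12}
$$

The first inequality holds for $j=0$ by Lemma 2(c). Suppose it holds for $j$. For $j\ge1$, the period $m_j$ divides $m_{j-1}$, so copy $j$ is refreshed whenever $a_j$ changes. Its last refresh therefore used the present anchor and met its accuracy. Since then, $x$ has moved by at most $(m_j-1)\alpha\le\gamma/(C_1\theta_j^2)$. By Lemma 2(a), the target has moved by at most $r_j$. This proves the second inequality for $j$.

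For $j<J$, put $\bar a:=(a_j+z_j)/2$. Since $\lambda_{j+1}(z_j-\bar a)=\lambda_j(z_j-a_j)$, we have

$$
z_{\lambda_{j+1}}(x^k,\bar a)=z_j,\qquad\|a_{j+1}-\bar a\|\le r_j. \tag{13}
$$

Lemma 2(a) gives $\|z_{j+1}-z_j\|\le r_j$. This proves the first inequality for $j+1$ and completes the induction.

By (13) and Lemma 2(b),

$$
\|\nabla_xL(x^k,z_{j+1})-\nabla_xL(x^k,z_j)\|\le C_1\theta_{j+1}\sqrt{\lambda_{j+1}}\,r_j\le2C_1\gamma.
$$

Sum over $j<J$. Then use Lemma 2(c) at $j=0$, and (12) at $j=J$, where $r_J=\gamma$. This yields

$$
\|\nabla_xL(x^k,\hat z_J)-\nabla F(x^k)\|\le C_1c_1\eta+2JC_1\gamma+2\ell\gamma\le(2C_1+\ell)c_1\eta=\eta/8.
$$

Step 2 adds an error of at most $\eta/8$. ∎

### A.5 Proof of Theorem 1

**Lemma 4 (Estimation routines).** *Under the conditions of Lemma 2, let $r\le D$ and $\lambda r^2\le1$. With probability at least $1-\delta'$, a point of $\mathcal Z$ within $r$ of $z_\lambda(x,a)$ can be found using $C\sigma^2(\lambda r)^{-2}\log(2D/r)\log(2/\delta')$ samples. Step 2 can be carried out with the same confidence using $C\sigma^2\epsilon^{-1}\log(2/\delta')$ samples.*

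*Proof.* Let $Q(z)$ be the left side of (4), and let $v:=z-z_\lambda(x,a)$. Then

$$
\langle Q(z),v\rangle\ge\mu\|Sv\|^2+\lambda\|v\|^2,\qquad\|Q(z)\|^2\le\frac{2\ell^4}\mu\langle Q(z),v\rangle.
$$

Run SGD on $Q$ from $z=0$, projected onto $\mathcal Z$, with stepsize $\beta:=\mu\lambda r^2/(72\ell^4\sigma^2)\le\mu/(2\ell^4)$. The errors satisfy

$$
\mathbb E\|v_{t+1}\|^2\le(1-\beta\lambda)\mathbb E\|v_t\|^2+\beta^2\ell^2\sigma^2.
$$

After $\lceil(\beta\lambda)^{-1}\log(1800D^2/r^2)\rceil$ steps, the mean squared error is at most $r^2/36$. The error is then at most $r/3$ with probability at least $3/4$.

We boost the confidence as in Nemirovski and Yudin (1983). Make $\lceil8\log(1/\delta')\rceil$ independent runs. Select an output within $2r/3$ of more than half of the outputs, or any output if there is none. By Hoeffding's inequality, with probability at least $1-\delta'$ more than half of the runs have error at most $r/3$. On that event, the selected output has error at most $r$.

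For step 2, apply the same selection to sample means. ∎

Take $\delta':=\delta/(K(J+2))$. Lemma 4 applies because $\lambda_jr_j^2\le\lambda_0r_0^2\le\lambda_0D^2<1$. A union bound shows that the hypothesis of Lemma 3 holds with probability at least $1-\delta$.

On this event, any returned point has $\|\nabla F\|\le\eta$. An iteration that does not return has $\langle\nabla F(x^k),h^k\rangle\ge\eta\|h^k\|/2$, and so

$$
F(x^{k+1})-F(x^k)\le-\frac{\alpha\eta}2+\frac{L_F\alpha^2}2=-\frac{3\epsilon}{32L_F}.
$$

This cannot happen $K$ times, so the algorithm returns a point.

It remains to count samples. By (11), $\theta_j\ge\theta_0>c_1\eta/2$. Copy $j$ is therefore refreshed at most $1+2C_1K\alpha\theta_j^2/\gamma=\widetilde O(\Delta\theta_j^2/\epsilon)$ times, and Lemma 4 gives the cost (7). Since $\nu\le1$, the function $\theta(\lambda)^4/\lambda$ is nonincreasing. Hence, by (11),

$$
\frac{\theta_j^4}{\lambda_j}\le\frac{\theta_0^4}{\lambda_0}=\frac{(\theta_0\sqrt{\lambda_0}D)^4D^2}{(\lambda_0D^2)^3}\le CD^2\epsilon^{2-3q}.
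$$

The number of copies is logarithmic in $D/\epsilon$, and step 2 costs $\widetilde O(\Delta\sigma^2\epsilon^{-2})$ in total. This proves the theorem. ∎

## B Proof for the lower bound

All constants in this appendix are absolute.

### B.1 A chain with one active link

Fix a smooth nondecreasing function $\psi$ that equals $0$ on $(-\infty,1/2]$ and $1$ on $[1,\infty)$. On any Euclidean space, put $\pi(p):=(1-\psi(\|p\|^2/16))p$. Then $\pi(p)=p$ for $\|p\|^2\le8$, and $\|\pi\|\le4$ everywhere. The first three derivatives of $\pi$ are bounded independently of the dimension.

Fix indices $\iota_1,\dots,\iota_T\in\{1,\dots,M\}$. For $p=(p_1,\dots,p_T)\in(\mathbb R^M)^T$, let $s_0:=1$ and $s_i:=[\pi(p_i)]_{\iota_i}\in[-4,4]$. Define

$$
H:=\sum_{i=1}^T\psi(s_{i-1})^2\Big[\tfrac12(5-s_i)^2-41\Big],\qquad \bar F:=H+C_0\sum_{i=1}^T\int_0^{\|p_i\|}\psi(r^2/8)\,dr,
$$

$$
b_i:=\psi(s_{i-1})(5-s_i)\big(1-\psi(\Sigma_i)\big),\qquad\Sigma_i:=\sum_{j\ge i}\psi(2s_j)^2.
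$$

Here $C_0$ exceeds by one an absolute bound on $\|\nabla_{p_i}H\|$. Let $B(p)\in(\mathbb R^M)^T$ have entry $b_i$ in position $(i,\iota_i)$ and zeros elsewhere.

**Lemma 5.** *(a) $\bar F(0)-\inf\bar F\le41T$ and $\|\nabla^2\bar F\|\le C$. (b) If $s_T<1$, then $\|\nabla\bar F\|\ge1$. (c) $\|B\|,\|\nabla B\|,\|\nabla^2B\|\le C$.*

*Proof.* (a) Each bracket in $H$ lies in $[-41,0)$. The Hessian of $\bar F$ is block tridiagonal with bounded blocks.

(b) If some $\|p_i\|^2\ge8$, the choice of $C_0$ gives $\|\nabla_{p_i}\bar F\|\ge1$. Otherwise $\pi$ is the identity near every block. Take the first $i$ with $s_i<1$. Then $\psi(s_{i-1})=1$, and the next term of $H$, if there is one, is nonincreasing in $s_i$. So $a:=-\partial H/\partial s_i\ge4$, and

$$
\nabla_{p_i}\bar F=-a\,e_{\iota_i}+n,
$$

where $e_{\iota_i}$ is a coordinate vector and $n$ is a nonnegative multiple of $p_i$. The vector $n$ is nonzero only if $\|p_i\|>2$, so $\langle e_{\iota_i},n\rangle\le\|n\|/2$. Hence $\|\nabla_{p_i}\bar F\|^2\ge a^2-a\|n\|+\|n\|^2\ge3a^2/4\ge1$.

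(c) If $b_j\ne0$ and $i<j$, then $s_{j-1}>1/2$, so $\Sigma_i\ge1$ and $b_i=0$. The open sets $\{b_i\ne0\}$ are therefore disjoint.

On $\{b_i\ne0\}$ we have $\Sigma_i<1$. There $\|\nabla_s\Sigma_i\|^2\le C\Sigma_i\le C$, and $\nabla_s^2\Sigma_i$ is diagonal and bounded. The blockwise map $p\mapsto s$ has bounded first and second derivatives. This proves the bounds on each of these sets, and by continuity on their closures. Off the closures, $B$ vanishes locally. ∎

### B.2 The min-max instance

Let $c_0$ be a small absolute constant. Define $t$ by $c_0^2t^{1+2\nu}=2\sqrt\epsilon$, so that $t\le1$ when $\epsilon\le c_0^4/4$. Put

$$
V:=t^{2+2\nu}=(4\epsilon/c_0^4)^q,\qquad T:=\lceil\Delta/V\rceil,\qquad\lambda:=V/D^2,\qquad S:=\sqrt\lambda\,I.
$$

For $x,u\in(\mathbb R^M)^T$, define

$$
f(x,u):=c_0^2V\Big(\bar F-\tfrac12\|B\|^2\Big)(x/t)+c_0t^{2+\nu}\langle\pi(u/t),B(x/t)\rangle-\tfrac12\|u\|^2.
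$$

By Lemma 5, the Hessians of the first two terms have norms at most $Cc_0^2t^{2\nu}$ and $Cc_0t^\nu$. Both are at most $1/2$ for small $c_0$. So $\|\nabla^2f\|\le2$, and $f$ is $\frac12$-strongly concave in $u$.

The nonconstant part of $\mathcal A$ is $c_0t^\nu$ times a bounded Lipschitz function of $(x,u)/t$. Over a distance $r$, it changes by at most $Cc_0t^\nu\min\{1,r/t\}\le r^\nu$. Assumptions 1–2 thus hold on the whole space.

Choose $c_0$ so that also $c_0\|B\|\le1$. Since $\pi$ is the identity near the unit ball, solving $\nabla_uf=0$ gives

$$
u^*(x)=c_0\sqrt V\,B(x/t),\qquad F(x)=c_0^2V\bar F(x/t).
$$

Then $\|u^*\|\le\sqrt V$, so Assumption 4 holds with $\tilde z=u^*/\sqrt\lambda$ and $\epsilon_{\rm app}=0$. Lemma 5 gives $F(0)-\inf F\le82c_0^2\Delta\le\Delta$ and

$$
s_T(x/t)<1\quad\Longrightarrow\quad\|\nabla F(x)\|^2\ge4\epsilon. \tag{14}
$$

### B.3 The stochastic oracle

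Say that a query $(x,z)$ *marks* position $(i,\iota)$ if

$$
[\pi(x_i/t)]_\iota\ge1/4\qquad\text{or}\qquad\big|[\pi(Sz/t)]_{i,\iota}\big|\ge\sqrt\lambda.
$$

A query marks at most $256T+16/\lambda$ positions. Let $k$ be the largest $i$ for which $(i,\iota_i)$ is marked, or $0$ if there is none.

Suppose $k<T$. Near the query, $s_j<1/4$ for all $j>k$. There $b_1,\dots,b_k$ involve only $s_1,\dots,s_k$, while $b_{k+1}=\psi(s_k)(5-s_{k+1})$. All later $b_j$ and all later terms of $H$ vanish. The dependence on $s_{k+1}$ cancels in $H-\frac12\|B\|^2$. Hence $L=L_k+E_k$ near the query, where the formula for $L_k$ involves only $\iota_1,\dots,\iota_k$, and

$$
E_k:=c_0t^{2+\nu}\,[\pi(Sz/t)]_{k+1,\iota_{k+1}}\,\psi(s_k)(5-s_{k+1}).
$$

For $k=T$, put $L_T:=L$ and $E_T:=0$.

Both partial gradients of $E_k$ at the query have norm at most $Cc_0t^{1+\nu}\sqrt\lambda$. For the gradient in $z$, this holds because $\|S\|=\sqrt\lambda$. For the gradient in $x$, it holds because $(k+1,\iota_{k+1})$ is unmarked. So $\|\nabla E_k\|\le V/D$ for small $c_0$.

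The oracle draws a fresh $\zeta\sim{\rm Bernoulli}(\mathsf p)$, with $\mathsf p:=V^2/(\sigma^2D^2)\le1$, and returns

$$
\nabla L_k+\frac\zeta{\mathsf p}\nabla E_k. \tag{15}
$$

This estimate is unbiased and has variance at most $\sigma^2$ at every query point.

### B.4 Proof of Theorem 2

Draw the indices $\iota_i$ independently and uniformly. Let $N\le T/(4\mathsf p)$, and treat $(\hat x,0)$ as query $N+1$. Let $n_r$ be the number of successes among the first $r$ coins.

Consider an auxiliary run in which query $r$ is answered by (15), but with $k$ computed only from the blocks $i\le n_{r-1}$. Condition on the coins and on the algorithm's random seed. By induction, query $r$ of the auxiliary run depends only on the indices $\iota_i$ with $i\le n_{r-1}$. It therefore marks some $(i,\iota_i)$ with $i>n_{r-1}$ with probability at most $(256T+16/\lambda)/M$.

Take $M\ge4(N+1)(256T+16/\lambda)$. With probability at least $3/4$, no query does so, and then the auxiliary and true runs coincide. By Markov's inequality, $n_N<T$ with probability at least $3/4$. When both events occur, $\hat x$ does not mark $(T,\iota_T)$, and (14) applies. Averaging over the indices gives one fixed instance on which the algorithm fails with probability at least $1/2$. Finally,

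$$
\frac T{4\mathsf p}\ge\frac{\Delta\sigma^2D^2}{4V^3}\ge c\,\Delta\sigma^2D^2\epsilon^{-3q},
$$

which proves (i).

For (ii), build the same instance with $D$ replaced by a number so large that (i) applies to $N$. Since $\|u^*\|\le\sqrt V\le\epsilon_{\rm app}$, Assumption 4 holds for the original $D$ with $\tilde z=0$. ∎

## C Proof for the bilevel problem

We prove Proposition 3. Let $\mathcal U$ be the product of two open balls of radius $6D$. It contains $S\mathcal Z$, and it contains $u^*(x)$ by Assumption 4. On $\mathbb R^d\times\mathcal U$, the second and third derivatives of $\mathcal L$ are bounded by some $\ell_0=O(D)$. This gives Assumption 1 with $\nu=1$.

Next, $\mathcal G=(\omega\nabla_ug,\ \nabla^2_{uu}g\,u_2-\nabla_uf)$. With $\omega:=1+\ell_0^2/\mu_g^2$, every $v=(v_1,v_2)$ satisfies

$$
\langle\nabla_u\mathcal G\,v,v\rangle\ge\omega\mu_g\|v_1\|^2+\mu_g\|v_2\|^2-\ell_0\|v_1\|\|v_2\|\ge\frac{\mu_g}2\|v\|^2.
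$$

Assumption 2 therefore holds with $\ell=\max\{\ell_0,\omega\}$ and $\mu=\min\{1,\mu_g/2\}$, and Theorem 1 applies. ∎

## D Proof for plain alternating SGD

Constants may now depend on the quantities listed in Theorem 3. In all three cases, $1\le m\le K$ and $m\epsilon_{\rm app}^4\le1$.

### D.1 A general bound

Suppose that for every $x$ and every unit vector $e$ there is $w$ with $\|w\|\le\Lambda$ and $\|Sw\|\le C$ such that, for all $z\in\mathcal Z$,

$$
\big|\langle e,\nabla_xL(x,z)-\nabla F(x)\rangle+\langle w,\nabla_zL(x,z)\rangle\big|\le C(\vartheta\rho+\rho^{1+\nu}),\qquad\rho:=\|Sz-u^*(x)\|. \tag{16}
$$

We prove that

$$
\mathcal M_K\le C\Big(\frac mK+\Gamma\Big),\qquad\Gamma:=\frac{1+\Lambda^2}m+\frac{\vartheta^2}{\sqrt m}+m^{-(1+\nu)/2}. \tag{17}
$$

Split the iterations into blocks of length $m$. Fix one block, condition on its past, and number its iterations from $0$. Let $\bar x$ be its first upper-level iterate, and put

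$$
X:=\max_{k\le m}\|x^k-\bar x\|,\qquad\rho_k:=\|Sz^k-u^*(\bar x)\|,\qquad\mathcal E_n:=\frac1m\sum_{k<n}\rho_k^2.
$$

**Regret of the lower level.** Let $g^k$ be the stochastic direction in the $z$-update, and let $\zeta^k:=g^k-G(x^k,z^k)$. On $\mathcal Z$ we have $\|G\|\le\ell^2(6D+1)$, so $g^k$ has bounded conditional second moment. For every $v\in\mathcal Z$, the projection inequality gives

$$
\langle g^k,z^k-v\rangle\le\frac{\|z^k-v\|^2-\|z^{k+1}-v\|^2}{2\beta}+Y_k,\qquad Y_k:=\min\Big\{\frac\beta2\|g^k\|^2,\ 10D\|g^k\|\Big\}.
$$

Hence, simultaneously for all $n\le m$ and all $v\in\mathcal Z$,

$$
\frac1m\sum_{k<n}\langle G(x^k,z^k),z^k-v\rangle\le\mathcal R, \tag{18}
$$

where

$$
\mathcal R:=\epsilon_{\rm app}^2+\frac1m\Big[\frac{50D^2}\beta+\sum_{k<m}Y_k+\max_{n\le m}\Big|\sum_{k<n}\langle\zeta^k,z^k\rangle\Big|+5D\max_{n\le m}\Big\|\sum_{k<n}\zeta^k\Big\|\Big].
$$

Each $Y_k$ has conditional mean at most $C\beta$ and conditional second moment at most $C$. Split $\sum Y_k$ into its conditional means and a martingale, and apply Doob's inequality to the two maxima. This gives $\mathbb E\mathcal R^2\le C/m$.

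**Average bias.** In (18), take $v=\tilde z(\bar x)-b$ with $\|b\|\le D$. By Assumptions 1, 2 and 4, each summand is at least

$$
\mu\rho_k^2-\ell^2\rho_k\epsilon_{\rm app}+\langle G(\bar x,z^k),b\rangle-\ell^2X\big(\rho_k+\epsilon_{\rm app}+\|Sb\|\big).
$$

Young's inequality then gives

$$
\frac\mu2\mathcal E_n+\frac1m\sum_{k<n}\langle G(\bar x,z^k),b\rangle\le C\big(\mathcal R+X^2+X\|Sb\|\big).
$$

Take first $b=0$. Then take $b=\pm DP^{-\top}w/(\ell(1+\Lambda))$, with $w$ from (16) at $\bar x$. We obtain

$$
\mathcal E_n\le C(\mathcal R+X^2),\qquad\Big|\frac1m\sum_{k<n}\langle w,\nabla_zL(\bar x,z^k)\rangle\Big|\le C(1+\Lambda)(\mathcal R+X^2)+CX. \tag{19}
$$

These inequalities hold on every sample path and for every $e$.

Let $\mathcal B_n:=\frac1m\sum_{k<n}(\nabla_xL(\bar x,z^k)-\nabla F(\bar x))$. If $X^2\ge\mathcal R$, then $\|\mathcal B_n\|\le\ell\sqrt{\mathcal E_n}\le CX$. Otherwise, sum (16) with $e$ parallel to $\mathcal B_n$, and use (19) and Hölder's inequality. In both cases,

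$$
\|\mathcal B_n\|\le C(X+Q_0),\qquad Q_0:=(1+\Lambda)\mathcal R+\vartheta\sqrt{\mathcal R}+\mathcal R^{(1+\nu)/2}.
$$

**Descent of the upper level.** Replacing $(\bar x,z^k)$ by $(x^k,z^{k+1})$ in $\nabla_xL$ changes $\mathcal B_n$ by at most $\ell X+10\ell D/m$, because the shift in $z$ telescopes. Let $\chi^k$ be the noise in the $x$-update, and put

$$
Q:=Q_0+\frac1m+\frac1m\max_{n\le m}\Big\|\sum_{k<n}\chi^k\Big\|.
$$

Then $\mathbb EQ^2\le C\Gamma$. Since $\alpha m=c$, we have

$$
x^n-\bar x=-c\Big(\frac nm\nabla F(\bar x)+\delta_n\Big),\qquad\|\delta_n\|\le C_2(X+Q),
$$

where $C_2$ does not depend on $c$, $\Lambda$ or $\vartheta$. Take $c=\min\{1/(8C_2),1/L_F\}$. Maximizing over $n$ gives $X\le2c(\|\nabla F(\bar x)\|+C_2Q)$, and hence $\|\delta_m\|\le\frac14\|\nabla F(\bar x)\|+2C_2Q$. Smoothness of $F$ now yields

$$
F(x^m)\le F(\bar x)-\frac c2\|\nabla F(\bar x)\|^2+\frac c2\|\delta_m\|^2\le F(\bar x)-\frac c4\|\nabla F(\bar x)\|^2+CQ^2.
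$$

Within the block, $\|\nabla F(x^k)\|\le\|\nabla F(\bar x)\|+L_FX\le C(\|\nabla F(\bar x)\|+Q)$. Take expectations and sum over the $\lceil K/m\rceil\le2K/m$ blocks, extending the last block if necessary. This proves (17).

### D.2 Proof of Theorem 3

(i) Apply Lemma 1 with $\tau=m^{-1/(4+4\nu)}$, which is allowed because $\epsilon_{\rm app}\le m^{-1/4}$. Then (16) holds with $\Lambda=2D/\tau$ and $\vartheta=\tau^\nu$. Since $(1+\nu)/2\ge1/(2q)$, we get $\Gamma\le Cm^{-1/(2q)}$.

(ii) Take $\tau=m^{-1/(4p)}$ and $w:=\tau^{-1}\sum_{i=0}^{p-1}\omega_i\tilde z(x+i\tau e)$. Here the weights $\omega_i$ compute the derivative at $0$ exactly for polynomials of degree less than $p$. Then $\|w\|\le C/\tau$, and Taylor's theorem gives $\|Sw-\nabla u^*(x)e\|\le C\tau^{p-1}$.

Since $\mathcal A(x,u^*(x))(e,\nabla u^*(x)e)=0$, Assumption 1 gives $\|\mathcal A(x,u)(e,Sw)\|\le C(\tau^{p-1}+\rho)$. Integrating as in Appendix A.2 gives (16) with $\vartheta=\tau^{p-1}$. Hence $\Gamma\le Cm^{-1+1/(2p)}$.

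(iii) Apply Lemma 1 with $\tau=m^{-1/4}$. Now $\|w\|\le L_y$, so (16) holds with $\Lambda=L_y$ and $\vartheta=\tau$. Hence $\Gamma\le C(1+L_y^2)/m$.

In each case, substituting the stated $m$ into (17) completes the proof. ∎
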